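# The Limits of Calibrated Gauss-Seidel–Krylov Hybrids for Computation-Aware Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Computation-aware Gaussian processes are calibrated when their linear solver is an affine iteration such as Gauss-Seidel, but generally not when it is conjugate gradients (CG). It has been suggested that the two be combined. We determine how accurate a calibrated combination can be. After any linear warm start, and with any fixed positive definite preconditioner, every calibrated Krylov solver is matched or beaten in every eigendirection by one fixed polynomial. This holds however the solver's coefficients depend on the data. Approximate calibration can reduce the reported variances after $m$ steps by a factor of order $\log^3 m$, and no more. We then construct, for every $T\ge m\ge 2$, a Matérn regression problem on which one Gauss-Seidel sweep and $m$ CG steps leave at most a fraction $1/\sqrt{m-1}$ of the expected squared error. On the same problem, no calibrated solver using up to $T$ sweeps followed by $T$ unpreconditioned Krylov steps removes more than that fraction.

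## 1 INTRODUCTION

Computation-aware Gaussian processes (CAGPs; Wenger et al., 2022) replace the exact solve in GP regression with a probabilistic linear solver (PLS), and add the solver's uncertainty to the posterior. Hegde et al. (2025) proved that a CAGP inherits calibration from its PLS, and built a calibrated CAGP from Gauss-Seidel (GS) sweeps. In their experiments GS leads at first and is later overtaken by CG. They suggest running GS before CG, or interleaving the two, and expect that this may improve the mean at the expense of calibration.

Their transfer theorem does not require the PLS to be affine. One might therefore hope to keep both advantages, by choosing Krylov coefficients that adapt to the data in a way that leaves the error Gaussian. Such nonlinear solvers exist (Example 3). This paper asks whether they can be more accurate.

Existing theory does not decide this. Cockayne et al. (2021) proved calibration for stationary affine iterations. Hegde et al. (2026) extended this to all affine iterations that fix the solution, and remarked that non-affine maps would need different techniques. The corrections to BayesCG (Cockayne et al., 2019) studied by Reid et al. (2023) and Vyas et al. (2025) use data-dependent covariances and weaker notions of calibration. Pedregosa and Scieur (2020) optimise average error, but only over fixed polynomials.

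The closest antecedent of our main theorem is deterministic. For a normal matrix, the optimal Krylov method on its worst right-hand side has the same error as the minimax fixed polynomial (Greenbaum, 1979; Greenbaum and Gurvits, 1994; Joubert, 1994). We show that calibration forces a similar conclusion for the average error. A GS warm start makes this harder, because it correlates the eigencomponents of the error. We handle the correlation with an identity from the recent work on the strong polarisation and Gaussian product conjectures (Martínez and Ortega-Moreno, 2026; Galicer et al., 2026; Ouimet and Greaves, 2026; Ambrus, 2026).

### 1.1 Contributions

- We determine the least error of a calibrated hybrid solver, for every Gramian and every linear warm start (Theorem 4, Corollary 5). To our knowledge this is the first such bound that covers nonlinear calibrated solvers.
- We show that calibration in total variation relaxes the bound by a factor of order at most $\log^3 m$, and that this order is attained (Theorem 7, Proposition 8).
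- We show that GS followed by CG can beat both of its parents, and every calibrated solver of the same form, by an unbounded factor in iterations (Theorem 10). The accompanying ratio of errors is nearly the largest possible (Proposition 9).

### 1.2 Structure of the Paper

Section 2 sets out the model. Section 3 gives the lower bounds, and Section 4 applies them to GS followed by CG. Section 5 discusses their scope. Proofs are in the supplementary material.

## 2 BACKGROUND

### 2.1 Computation-Aware GPs

Let $f\sim\mathcal{GP}(m_0,k)$ be observed at $d$ distinct points $X$ with independent $\mathcal N(0,\sigma^2)$ noise, giving data $y$. Put
$$G=k(X,X)+\sigma^2I,\qquad b=y-m_0(X),\qquad v=G^{-1}b .$$
Under the model, $v\sim\mathcal N(0,G^{-1})$. A PLS returns a belief $\mathcal N(\bar v,C)$ about $v$, and we write $e=v-\bar v$ for its error.

At test points $X'$, let $V=k(X',X)$ and let $\mathcal N(\bar m,\bar k)$ be the exact posterior. The CAGP has mean $\tilde m=\bar m-Ve$ and covariance $\bar k+VCV^\top$.

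We measure error by $\|e\|_G^2=e^\top Ge$, the quantity that CG minimises. Before any computation its mean is $\mathbb E\|v\|_G^2=d$. All arithmetic is exact.

### 2.2 Calibration

We use the definition of Cockayne et al. (2021) and Hegde et al. (2025), in an equivalent form.

**Definition 1.** A PLS whose covariance $C$ is deterministic is *calibrated* if $e\sim\mathcal N(0,C)$.

We have $f(X')-\tilde m=(f(X')-\bar m)+Ve$, and the first summand is independent of $y$. Dividing characteristic functions shows that the CAGP is calibrated at $X'$ exactly when $Ve\sim\mathcal N(0,VCV^\top)$. Our lower bounds therefore apply to any CAGP that is calibrated on a test set for which $V$ has rank $d$. For a strictly positive definite kernel, any $X'\supseteq X$ qualifies.

### 2.3 Hybrid Solvers

Fix a matrix $W$ and a symmetric positive definite matrix $H$. They may depend on $G$ but not on $y$. Put $v_0=Wb$, $u=v-v_0$ and $A=HG$.

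**Definition 2.** A *hybrid of degree $m$* is a PLS whose mean is a measurable function of $b$ and an independent random seed, and satisfies
$$\bar v\in v_0+\operatorname{span}\{A^jH(b-Gv_0):0\le j<m\}.$$

Let $\mathcal P_m$ be the set of real polynomials of degree at most $m$ with $p(0)=1$. The definition says that $e=P(A)u$, where $P\in\mathcal P_m$ may depend on the data and the seed. No limit is placed on the work spent choosing $P$.

Write $L$ for the lower triangular part of $G$, $D_G$ for its diagonal, and $M=I-L^{-1}G$. Two cases correspond to the suggestions of Hegde et al. (2025).

- Running $s$ GS sweeps and then $m$ Krylov steps gives $u=M^sv$ and $H=I$.
- Applying a forward and a backward sweep within each Krylov step gives $H=L^{-\top}D_GL^{-1}$.

The matrix $A$ has a $G$-orthonormal eigenbasis $q_i$ with eigenvalues $\lambda_i>0$. The vectors $\phi_i=Gq_i$ are left eigenvectors. Define
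$$u_i=\phi_i^\top u,\qquad e_i=\phi_i^\top e=P(\lambda_i)u_i,\qquad \mu_i=\mathbb Eu_i^2,\qquad c_i=\phi_i^\top C\phi_i .$$
Then $\|e\|_G^2=\sum_ie_i^2$ and $\operatorname{tr}(GC)=\sum_ic_i$. The errors of the best fixed polynomial and of preconditioned CG started at $v_0$ are
$$\mathcal E_m^{\rm fix}=\min_{p\in\mathcal P_m}\sum_i\mu_i\,p(\lambda_i)^2,\qquad \mathcal E_m^{\rm CG}=\mathbb E\min_{p\in\mathcal P_m}\sum_iu_i^2\,p(\lambda_i)^2 .$$

Our examples use Lagrange interpolation. For distinct positive nodes $x_1,\dots,x_n$, call $\ell_j=\prod_{i\ne j}x_i/(x_i-x_j)$ the *Lagrange coefficients*. The values of $p\in\mathcal P_{n-1}$ at the nodes are constrained only by $\sum_j\ell_jp(x_j)=1$. For positive weights $w_j$, Cauchy–Schwarz gives
$$\min_{p\in\mathcal P_{n-1}}\sum_jw_j\,p(x_j)^2=\Big(\sum_j\ell_j^2/w_j\Big)^{-1},\tag{1}$$
and the minimiser has $\ell_jp(x_j)\in[0,1]$.

In particular, suppose that $d=m+1$, the $\lambda_i$ are distinct, and $W$ is chosen so that $u_i=\ell_iz_i$ for jointly Gaussian standard normal $z_i$. The errors available to a hybrid are then exactly those with
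$$\sum_ie_i/z_i=1.\tag{2}$$

## 3 CALIBRATED HYBRID SOLVERS

### 3.1 Exact Calibration

Every fixed polynomial gives a calibrated hybrid, since $p(A)u$ is Gaussian. There are others.

**Example 3.** Let $G=\operatorname{diag}(1,2)$, $W=0$ and $H=I$. Write $G^{-1/2}b=\rho(\cos\theta,\sin\theta)$ and take the data-dependent step $\bar v=(\tfrac14+\cos^2\theta)\,b$. Then
$$G^{1/2}e=-\rho\,\big(\tfrac14\cos3\theta,\ \tfrac12\sin3\theta\big).$$
The angle $3\theta$ is uniform and independent of $\rho$, so $e$ is exactly Gaussian. Such nonlinear Gaussian functions of Gaussians go back to Shepp (1964).

Here the fixed step $\bar v=\tfrac34b$ has the same error variances. Our main result shows that some fixed polynomial always does at least as well.

**Theorem 4.** Suppose that a hybrid of degree $m$ is calibrated or, more generally, satisfies $\mathbb E\exp(t^\top e)\le\exp(t^\top Ct/2)$ for all $t\in\mathbb R^d$. Then there is a deterministic $p\in\mathcal P_m$ with
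$$\mu_i\,p(\lambda_i)^2\le c_i\qquad\text{for every }i .$$

The $u_i$ may be arbitrarily correlated, and their covariance may be singular, as it is after a GS sweep. Summing over $i$ gives the optimal error.

**Corollary 5.** The minimum of $\mathbb E\|e\|_G^2$ over all calibrated hybrids of degree $m$ equals $\mathcal E_m^{\rm fix}$.

Likewise, fixed polynomials are optimal for every loss that is a nonnegative combination of the $e_i^2$. When $H=I$, this includes the squared error of the CAGP mean, relative to the exact posterior mean, in the RKHS norm or over the training set.

Theorem 4 cannot be strengthened to an ordering of covariance matrices.

**Example 6.** In the setting of (2), take $d=3$ and $z_i=\rho\cos(\theta-2\pi i/3)$, where $\rho(\cos\theta,\sin\theta)$ is standard Gaussian. Then $\sum_i1/z_i=-3/(\rho\cos3\theta)$. Hence $e_1=e_2=e_3=-\tfrac13\rho\cos3\theta$ defines a calibrated hybrid whose covariance $C$ has rank one. A fixed polynomial with error covariance $\preceq C$ would make the three variables $\ell_ip(\lambda_i)z_i$ almost surely equal. They would then all vanish, contradicting $\sum_i\ell_ip(\lambda_i)=1$.

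### 3.2 Approximate Calibration

The proof of Theorem 4 uses the far tails of the error, which a simulation-based test would not see. The next result needs only a coarse approximation to calibration. It also allows nonsymmetric preconditioners such as $H=L^{-1}$.

**Theorem 7.** Let $H$ be any real matrix. Let $\phi_i\in\mathbb C^d$ be finitely many vectors with $\phi_i^\top A=\lambda_i\phi_i^\top$, and put $\mu_i=\mathbb E|\phi_i^\top u|^2$ and $c_i=\phi_i^*C\phi_i$. Suppose that the error of a hybrid of degree $m\ge1$ is within total variation distance $1/4$ of $\mathcal N(0,C)$. Then there is a deterministic $p\in\mathcal P_m$ with
$$\mu_i\,|p(\lambda_i)|^2\le289\log^3\!\big(16(m+1)\big)\,c_i\qquad\text{for every }i .$$

The order of this loss is sharp.

**Proposition 8.** For all large $m$ there are an instance with $H=I$ and a hybrid of degree $m$ such that
$$0<\operatorname{tr}(GC)=625\,\mathcal E_m^{\rm fix}/\log^3(m+1),$$
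and the total variation distance between the law of $e$ and $\mathcal N(0,C)$ tends to zero as $m\to\infty$.

## 4 GAUSS-SEIDEL FOLLOWED BY CONJUGATE GRADIENTS

We now ask how much a calibrated hybrid can lose against CG from the same warm start. At equal degree, the loss is bounded independently of the problem.

**Proposition 9.** For every $G$, $W$ and positive definite $H$, we have $\mathcal E_m^{\rm fix}\le(m+1)\,\mathcal E_m^{\rm CG}$. The constant is attained.

One might expect a few extra steps to recover this factor. The next theorem shows that, after a single GS sweep, the number of extra steps needed is not bounded by any function of $m$.

**Theorem 10.** Let $T\ge m\ge2$ be integers, let $\tau,\varepsilon>0$, and let $\kappa$ be a Matérn or squared exponential correlation function. There are $\sigma^2\in(0,1)$ and an ordered set of $d$ distinct points in a Euclidean space for which the following hold, with $k(x,x')=(1-\sigma^2)\kappa(\|x-x'\|)$ and $H=I$.

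1. One GS sweep followed by $m$ CG steps has
$$\mathbb E\|e\|_G^2\le\Big(\frac{\tau}{m-1}+\varepsilon\Big)d .$$
2. For every $0\le s\le T$, every calibrated hybrid of degree $T$ started from $s$ GS sweeps has
$$\mathbb E\|e\|_G^2\ge\Big(\frac{\tau}{1+\tau}-\varepsilon\Big)d .$$
3. Running $T$ CG steps from zero gives $\mathbb E\|e\|_G^2\ge(1-\varepsilon)d$.

Part 2 includes GS alone. Three choices of $\tau$, each with $\varepsilon$ small enough, are informative.

- **With $\tau=\sqrt{m-1}-\tfrac12$,** the method in part 1 leaves at most a fraction $1/\sqrt{m-1}$ of the initial error. The methods in parts 2 and 3 remove at most that fraction.
- **As $\tau\to0$,** the ratio of the bounds in parts 2 and 1 tends to $m-1$. By Proposition 9 it cannot exceed $m+1$.
- **With $\tau=1$ and $T$ large,** Theorem 7 extends the separation to hybrids within distance $1/4$ of calibration. Such a hybrid needs degree $\exp(\Omega(m^{1/3}))$ to report a value of $\operatorname{tr}(GC)$ as small as the error in part 1.

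The training points form tight, well separated clusters. A sweep nearly eliminates the error along the leading eigenvector of each cluster, and further sweeps barely change what remains. The cluster diameters set the sizes of these remainders. We choose $m-1$ of them so that CG gains a factor $m-1$ by adapting to their realised values. The others are too small to affect CG at degree $m$, but prevent fixed polynomials of higher degree from making progress. The construction is in the spirit of the prescribed convergence curves of Greenbaum et al. (1996).

## 5 CONCLUSION

The hybrid suggested by Hegde et al. (2025) can be arbitrarily faster than either GS or CG. The loss of calibration that they anticipated cannot be repaired by another choice of Krylov coefficients without giving up this gain. Among calibrated hybrids, the affine solvers covered by existing theory already attain the least expected energy error.

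The results have three limitations. First, as in Definition 1, the covariance may not depend on the data. Second, calibration is required of the whole solver, and calibration at a few test points is a weaker requirement. Third, Theorem 10 concerns sweeps followed by unpreconditioned Krylov steps, on ill-conditioned problems with high-dimensional inputs. It does not preclude calibrated solvers of other forms from doing well on those problems. Whether a similar separation occurs in a fixed input dimension remains open.

# Supplementary Materials

## A Proofs of Theoretical Results

### A.1 Sums of Gaussian Ratios

The first lemma is due to Ouimet and Greaves (2026, equations (7) and (8)). Part (a) extends the polarisation identities of Martínez and Ortega-Moreno (2026) and Galicer et al. (2026); see also Ambrus (2026). We include a version of the proof for completeness.

**Lemma A.1.** Let $R$ be an $n\times n$ correlation matrix, let $a_1,\dots,a_n>0$, and write $\xi(x)=(a_i/x_i)_i$.

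(a) If $R\succ0$, the equation $x=R\,\xi(x)$ has one solution in each open orthant. These solutions carry positive weights $\omega(x)$, summing to one, such that $\sum_x\omega(x)/(x_ix_j)$ equals $1/a_i$ if $i=j$ and $0$ otherwise.

(b) For $z\sim\mathcal N(0,R)$, we have $\mathbb E\exp(-\tfrac12\|\xi(z)\|^2)\ge\exp(-\sum_ia_i)$, with equality if $R=I$.

*Proof.* Assume $R\succ0$, and put $Q=R^{-1}$ and $\Psi(x)=Qx-\xi(x)$. On each open orthant, $\Psi$ is the gradient of $\tfrac12x^\top Qx-\sum_ia_i\log|x_i|$. This function is strongly convex and blows up at the boundary, so $\Psi$ maps the orthant diffeomorphically onto $\mathbb R^n$.

Fix $\eta\in\mathbb R^n$. For each of the $2^n$ points $x\in\Psi^{-1}(\eta)$, define
$$\omega(x)=\frac{\det Q}{\det D\Psi(x)}>0,\qquad g_x(t)=\det\big(\operatorname{diag}(t)Q+\operatorname{diag}\xi(x)\big).$$
The polynomial $g_x$ is affine in each $t_i$, its coefficient of $t_1\cdots t_n$ is $\det Q$, and $g_x(x)=\det D\Psi(x)\prod_ix_i$. It vanishes at every other $x'\in\Psi^{-1}(\eta)$, because the matrix defining $g_x(x')$ annihilates $x'-x$.

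The polynomials $g_x/g_x(x)$ are therefore a Lagrange basis for the $2^n$-dimensional space of multi-affine polynomials. For any $g$ in that space, the coefficient of $t_1\cdots t_n$ is $\sum_x\omega(x)g(x)/\prod_ix_i$. Taking $g=\prod_lt_l$ and $g=\prod_{l\ne i,j}t_l$ gives
$$\sum_x\omega(x)=1,\qquad\sum_x\frac{\omega(x)}{x_ix_j}=0\quad(i\ne j).$$
When $\eta=0$, each solution satisfies $1=\sum_jR_{ij}a_j/(x_ix_j)$. Averaging this identity completes (a).

For (b), let $\gamma$ be the density of $\mathcal N(0,R)$. Then $\gamma(R\Psi(x))=\gamma(x)\exp(\sum_ia_i-\tfrac12\xi^\top R\xi)$. Changing variables on each orthant gives
$$\exp\Big(\sum_ia_i\Big)\,\mathbb E\exp\big(-\tfrac12\|\xi(z)\|^2\big)=\int\gamma(R\eta)\det R\sum_{x\in\Psi^{-1}(\eta)}\omega(x)\exp\big(\tfrac12\xi^\top(R-I)\xi\big)\,d\eta .$$
The matrix $R-I$ has zero diagonal, so the last exponent has $\omega$-average zero. By Jensen's inequality the right side is at least one, with equality if $R=I$. Singular $R$ follow by weak convergence, since $\exp(-\tfrac12\|\xi\|^2)$ extends to a bounded continuous function. ∎

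Replacing $a$ by $ta$ in (b) and integrating against $t\,dt$ over $(0,\infty)$ gives
$$\mathbb E\Big[\Big(\sum_ia_i^2/z_i^2\Big)^{-1}\Big]\ge\Big(\sum_ia_i\Big)^{-2},\qquad\text{with equality if }R=I.\tag{A.1}$$

The next lemma is the main step. Pillai and Meng (2016) studied sums of Gaussian ratios whose numerators are independent of their denominators. Here the dependence is arbitrary.

**Lemma A.2.** Let $z\sim\mathcal N(0,R)$ for a possibly singular correlation matrix $R$. Let $g$ be a random vector on the same probability space with $\mathbb E\exp(t^\top g)\le\exp(t^\top\Gamma t/2)$ for all $t\in\mathbb R^n$, where $\Gamma\succeq0$. If $\sum_ig_i/z_i\ge1$ almost surely, then $\sum_i\sqrt{\Gamma_{ii}}\ge1$.

*Proof.* Suppose not. After adding a small multiple of $I$ to $\Gamma$, we may assume that $\Gamma\succ0$ and that the numbers $a_i=\sqrt{\Gamma_{ii}}$ have sum $\rho<1$.

**Choice of a direction.** We find $w\in\mathbb R^n$ such that $x=R^{1/2}w$ has no zero coordinate and, with $h=(1/x_i)_i$,
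$$\|w\|^2=\rho,\qquad h^\top\Gamma h\le\rho .$$
If $R\succ0$, every solution in Lemma A.1(a) has $x^\top R^{-1}x=x^\top\xi(x)=\rho$. The $\omega$-average of $h^\top\Gamma h$ is $\sum_i\Gamma_{ii}/a_i=\rho$, so one of the solutions serves.

If $R$ is singular, apply this to $(1-\epsilon)R+\epsilon I$. The resulting $w$ and $h$ are bounded as $\epsilon\to0$, because $\Gamma\succ0$. Along a convergent subsequence, the displayed relations and the equations $h_ix_i=1$ pass to the limit.

**Comparison of tails.** For $t>0$, let $B_t$ be the event $\|z-tx\|_\infty\le1$. The rows of $R^{1/2}$ are unit vectors, so $\mathbb P(B_t)$ is at least the standard Gaussian measure of the unit ball about $tw$. Thus, for some $c>0$,
$$\mathbb P(B_t)\ge c\exp\big(-(t\sqrt\rho+1)^2/2\big).$$

There is a constant $c'$ such that, for large $t$, the vector $(t/z_i)_i$ is within Euclidean distance $c'/t$ of $h$ on $B_t$. The hypothesis then gives $t\le h^\top g+c'\|g\|/t$ almost surely on $B_t$. By Chernoff's bound,
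$$\mathbb P(B_t)\le\mathbb P(\|g\|>t^{3/2})+\mathbb P(h^\top g\ge t-c'\sqrt t)\le2n\exp\Big(-\frac{t^3}{2n}\Big)+\exp\Big(-\frac{(t-c'\sqrt t)^2}{2\rho}\Big).$$
Take logarithms of the two bounds, divide by $t^2$ and let $t\to\infty$. This yields $\rho\ge1/\rho$, a contradiction. ∎

### A.2 Lower Bounds

**Lemma A.3.** Let $\lambda_i\in\mathbb C$, $\mu_i>0$ and $r_i\ge0$ for $i\le n$. Suppose that no $p\in\mathcal P_m$ satisfies $\sqrt{\mu_i}\,|p(\lambda_i)|\le r_i$ for all $i$. Then there is $\alpha\in\mathbb C^n$, real if all the $\lambda_i$ are real, with
$$\sum_i|\alpha_i|r_i<1\qquad\text{and}\qquad\operatorname{Re}\sum_i\alpha_i\sqrt{\mu_i}\,p(\lambda_i)=1\quad\text{for all }p\in\mathcal P_m .$$

*Proof.* Strictly separate the affine set $\{(\sqrt{\mu_i}\,p(\lambda_i))_i:p\in\mathcal P_m\}$ from the compact convex set $\{x:|x_i|\le r_i\text{ for all }i\}$ by a functional $\operatorname{Re}\sum_i\alpha_ix_i$. The functional is bounded below on the affine set, so it is constant there. This constant exceeds $\sum_i|\alpha_i|r_i\ge0$, and we rescale it to one. ∎

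*Proof of Theorem 4.* Indices with $\mu_i=0$ impose no constraint, so discard them. The variables $z_i=u_i/\sqrt{\mu_i}$ are jointly Gaussian with mean zero and unit variance, and $e_i/z_i=\sqrt{\mu_i}\,P(\lambda_i)$ almost surely.

If the conclusion fails, Lemma A.3 with $r_i=\sqrt{c_i}$ gives a real $\alpha$ such that $\sum_i|\alpha_i|\sqrt{c_i}<1$ and $\sum_i\alpha_ie_i/z_i=1$ almost surely. This contradicts Lemma A.2, applied with $g_i=\alpha_ie_i$ and $\Gamma_{ij}=\alpha_i\alpha_j\phi_i^\top C\phi_j$. ∎

*Proof of Corollary 5.* A calibrated hybrid has $\mathbb E\|e\|_G^2=\sum_ic_i\ge\mathcal E_m^{\rm fix}$ by Theorem 4. The minimising fixed polynomial, reported with $C=\operatorname{Cov}(p(A)u)$, attains this value. ∎

*Proof of Theorem 7.* Put $\beta=17\log^{3/2}(16(m+1))$. Each constraint $\sqrt{\mu_i}\,|p(\lambda_i)|\le\beta\sqrt{c_i}$ defines a convex subset of the $m$-dimensional affine space $\mathcal P_m$. By Helly's theorem, it suffices to satisfy any $n\le m+1$ constraints with $\mu_i>0$.

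Suppose that $n$ such constraints are incompatible. Take $\alpha$ from Lemma A.3, and put $z_i=u_i/\sqrt{\mu_i}$, $a_i=|\alpha_i|\sqrt{c_i}$ and $\rho=\sum_ia_i$. Then $\beta\rho<1$, and almost surely
$$1\le\sum_i|\alpha_i|\,|e_i|/|z_i| .\tag{A.2}$$

A centred complex Gaussian $\zeta$ with $\mathbb E|\zeta|^2=1$ has $|\zeta|^2$ distributed as $\vartheta N_1^2+(1-\vartheta)N_2^2$, for independent standard normals and some $\vartheta\in[\tfrac12,1]$. Hence $\mathbb P(|\zeta|>t)\le2\exp(-t^2/2)$ and $\mathbb P(|\zeta|\le t)\le2t$. The latter bound gives
$$\mathbb E\min(1/|z_i|,16n)\le1+2\log(16n)\le3\log(16n).$$
Now consider three events.

- $|e_i|\le\sqrt{2c_i\log(8n)}$ for all $i$. This fails with probability at most $\tfrac14$ under $\mathcal N(0,C)$, and so at most $\tfrac12$ under the law of $e$.
- $|z_i|\ge1/(16n)$ for all $i$. This fails with probability at most $\tfrac18$.
- $\sum_ia_i\min(1/|z_i|,16n)\le12\rho\log(16n)$. By Markov's inequality, this fails with probability at most $\tfrac14$.

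All three hold together with positive probability. Then (A.2) gives $1\le12\sqrt2\,\rho\log^{3/2}(16n)\le\beta\rho$, a contradiction. ∎

### A.3 Sharpness of the Logarithmic Factor

*Proof of Proposition 8.* Use the setting of (2), with $n=m+1$ and $z\sim\mathcal N(0,I_n)$. By (1), $\mathcal E_m^{\rm fix}=1/n$. We identify $e$ with its coordinates $(e_i)$.

Put $\hat z=\sqrt n\,z/\|z\|$, and let the seed $w$ be uniform on the sphere of radius $\sqrt n$. Let $\zeta_1\le\dots\le\zeta_n$ be the ordered $|\hat z_i|$, and let $\omega_1\ge\dots\ge\omega_n$ be the ordered $|w_i|$. With probability tending to one,
$$\omega_1\le2\sqrt{\log n},\qquad\zeta_1\ge\frac1{n\sqrt{\log n}},$$
and, for all $j\in[n^{0.6},n^{0.9}]$,
$$\omega_j\ge\tfrac13\sqrt{\log n},\qquad j/n\le\zeta_j\le2j/n .$$
Indeed, both vectors are standard Gaussian up to a scalar factor tending to one in probability. The first line then follows from union bounds. The second follows from Chernoff bounds for binomial counts, since a standard normal $N$ has $\mathbb P(|N|>0.4\sqrt{\log n})=n^{-0.08+o(1)}$ and $\mathbb P(|N|\le x)\sim\sqrt{2/\pi}\,x$ as $x\to0$. Call this event $\Omega$.

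**Choice of signs.** Put
$$t_j=\omega_j/\zeta_j,\qquad S=\tfrac1{25}n\log^{3/2}n,\qquad\Delta=2n^{0.4}\sqrt{\log n}.$$
The $t_j$ decrease. On $\Omega$, for large $n$,
$$t_1\le S\le\sum_{n^{0.6}\le j\le n^{0.9}}t_j,\qquad\text{and}\qquad t_j\le\Delta\ \text{ for }j\ge n^{0.6}.$$
Hence $t_j\le\Delta+\sum_{i>j}t_i$ for every $j$.

Starting from $r_0=S$, let $\epsilon_j\in\{\pm1\}$ be the sign of $r_{j-1}$, and set $r_j=r_{j-1}-\epsilon_jt_j$. Since $|r_j|\le\max(|r_{j-1}|-t_j,\,t_j)$, induction gives $|r_j|\le\Delta+\sum_{i>j}t_i$ on $\Omega$. So $S'=\sum_j\epsilon_jt_j$ satisfies $|S'/S-1|\le\Delta/S=O(n^{-0.6})$ there.

**The solver.** Set $w_i'=\epsilon_j\omega_j\operatorname{sign}(z_i)$, where $j$ is the rank of $|z_i|$. On $\Omega$, take
$$e=\frac{\|z\|\,w'}{\sqrt n\,S'},$$
which satisfies (2). Off $\Omega$, take $P=1$.

Given the ordered values, the ranks and signs of $z$ are uniformly random. Thus $w'$ is a uniformly random signed permutation of $(\omega_j)$, and has the law of $w$. Also $\|z\|$ is independent of $(\hat z,w)$. Therefore $\|z\|w'/(\sqrt n\,S)\sim\mathcal N(0,S^{-2}I)$.

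Conditionally on $(\hat z,w)\in\Omega$, the error differs from this vector only by rescaling the $\chi_n$ variable $\|z\|$ by $S/S'$. The Kullback–Leibler divergence of this rescaling is $O(n(S/S'-1)^2)=O(n^{-0.2})$. Pinsker's inequality and $\mathbb P(\Omega)\to1$ show that the total variation distance tends to zero. Finally, $\operatorname{tr}(GC)=n/S^2=625/(n\log^3n)$. ∎

### A.4 Comparison at Equal Degree

*Proof of Proposition 9.* Write $F=\mathcal E_m^{\rm fix}$ and assume $F>0$. Let $\pi_i$ be the value at $\lambda_i$ of a minimising polynomial. Keep only the indices with $\mu_i\pi_i\ne0$, and put $z_i=u_i/\sqrt{\mu_i}$. The normal equations say that $\mu$ belongs to
$$\mathcal W=\Big\{\nu\ge0:\ \sum_i\nu_i\pi_i\,p(\lambda_i)=F\ \text{ for all }p\in\mathcal P_m\Big\}.$$
Every $\nu\in\mathcal W$ has $\sum_i\nu_i\pi_i^2=F$, so $\mathcal W$ is a bounded polytope. It is cut out of the nonnegative orthant by $m+1$ equations, so each vertex has at most $m+1$ nonzero entries.

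The function $\Phi(\nu)=\mathbb E\min_{p\in\mathcal P_m}\sum_i\nu_iz_i^2p(\lambda_i)^2$ is concave. Hence $\mathcal E_m^{\rm CG}\ge\Phi(\mu)\ge\Phi(\nu)$ for some vertex $\nu$. For every $p\in\mathcal P_m$, Cauchy–Schwarz gives
$$F^2\le\Big(\sum_i\nu_iz_i^2p(\lambda_i)^2\Big)\Big(\sum_i\nu_i\pi_i^2/z_i^2\Big).$$
By (A.1), and Cauchy–Schwarz on the support of $\nu$,
$$\Phi(\nu)\ge\frac{F^2}{\big(\sum_i\sqrt{\nu_i}\,|\pi_i|\big)^2}\ge\frac F{m+1}.$$

For equality, use the setting of (2) with independent $z_i$. Then (1) and (A.1) give $\mathcal E_m^{\rm fix}=(m+1)^{-1}$ and $\mathcal E_m^{\rm CG}=(m+1)^{-2}$. ∎

### A.5 The Separation

Let $B(n,\delta)=(1-\delta)\mathbf 1\mathbf 1^\top+\delta I_n$. Its leading eigenvalue is $\Lambda=n-(n-1)\delta$, with eigenvector $\mathbf 1$. Its other $n-1$ eigenvalues equal $\delta$.

**Lemma A.4.** Fix $n\ge2$ and $s\ge1$, and apply $s$ GS sweeps with $G=B(n,\delta)$. As $\delta\to0$, the variance $\mu_i$ of the leading eigencomponent is asymptotic to $\delta(1-1/n)$. The sum of the other variances tends to $n-1$.

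*Proof.* Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$. Then $\delta G^{-1}\to\Pi$. The matrix $L^{-1}$ stays bounded and $G\Pi=\delta\Pi$, so $M$ stays bounded and $M\Pi\to\Pi$. Therefore $\delta\operatorname{Cov}(u)\to\Pi$. The variances belonging to the eigenvalue $\delta$ sum to $\delta\,\mathbb E\|\Pi u\|^2$, which tends to $n-1$.

After a sweep the last equation of the system holds exactly. So $(1-\delta)\mathbf 1^\top u=-\delta u^{(n)}$, where $u^{(n)}$ is the last entry of $u$. The leading variance is therefore
$$\frac\Lambda n\,\mathbb E(\mathbf 1^\top u)^2=\frac{\Lambda\,\delta^2}{n(1-\delta)^2}\,\mathbb E(u^{(n)})^2\sim\delta\,\Pi_{nn}=\delta(1-1/n).\qquad∎$$

**Lemma A.5.** Let $1\le r\le J$ and $\eta>0$, and let $z_1,\dots,z_J$ be independent standard normals. There are distinct integers $n_1,\dots,n_J\ge2$ with Lagrange coefficients $\ell_j$, weights $w_j>0$, and a polynomial $q\in\mathcal P_{r-1}$ whose coefficients are bounded functions of $z$, such that
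$$\mathbb E\sum_jw_jz_j^2q(n_j)^2\le\frac1r+\eta,\qquad\sum_j\frac{\ell_j^2}{w_j}\le1+\eta .$$

*Proof.* For $j\le r$, take $n_j=j+1$ and $w_j=r\hat\ell_j^2$, where the $\hat\ell_j$ are the Lagrange coefficients of these $r$ nodes alone. For $j>r$, take $n_j=jN$ and $w_j=N^{1-2r}$, where $N$ is a large integer.

Let $q$ minimise $\sum_{j\le r}w_jz_j^2q(n_j)^2$ over $\mathcal P_{r-1}$. By (1) the minimum is $r/\sum_{j\le r}z_j^{-2}$, which has mean $1/r$ by (A.1). The coefficients of $q$ are bounded because $\hat\ell_jq(n_j)\in[0,1]$ for $j\le r$. Each node with $j>r$ thus contributes $O(N^{1-2r}N^{2r-2})=O(1/N)$ to the first sum.

As $N\to\infty$, we have $\ell_j\to\hat\ell_j$ for $j\le r$. For $j>r$, we have $\ell_j=O(N^{-r})$ and so $\ell_j^2/w_j=O(1/N)$. The second sum therefore tends to one. ∎

*Proof of Theorem 10.* Apply Lemma A.5 with $r=m-1$ and $J=T-1$. For an integer $K\ge\max_jn_j$ and small $\delta>0$, set
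$$G=B(K+1,\delta)\oplus\bigoplus_{j=1}^JB(n_j,\delta_j),\qquad\delta_j=\frac{\tau K\delta^2w_j}{n_j(n_j-1)} .$$
Then $d=K+d_0$, where $d_0=1+\sum_jn_j$ does not depend on $K$. Let $\Lambda_0,\dots,\Lambda_J$ be the leading eigenvalues of the blocks, and put $\theta_j=1-n_j/(K+1)\in(0,1)$. Limits below are taken as $\delta\to0$ with everything else fixed.

GS acts separately on each block, so the errors in different blocks are independent. By Lemma A.4, after any $1\le s\le T$ sweeps the leading variances satisfy
$$\mu_0\sim\frac{K\delta}{K+1},\qquad\mu_j\sim\frac{\tau K\delta^2w_j}{n_j^2}\quad(1\le j\le J).$$
The total variance at the eigenvalue $\delta$ tends to $K$. The total variance at the eigenvalues $\delta_j$ tends to a number below $d_0$.

**Part 1.** Take $s=1$, and let $z_j$ be the standardised leading component of block $j\ge1$. With $q$ from Lemma A.5, define
$$P(\lambda)=(1-\lambda/\delta)(1-\lambda/\Lambda_0)\,q(\lambda)\in\mathcal P_m .$$
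This polynomial annihilates the first block. Uniformly in $z$, we have $P(\delta_j)\to1$ and $\mu_jP(\Lambda_j)^2\to\tau Kw_j\theta_j^2q(n_j)^2$. CG does at least as well as $P$, so
$$\limsup\mathcal E_m^{\rm CG}\le\tau K\Big(\frac1{m-1}+\eta\Big)+d_0 .$$

**Part 2, for $s\ge1$.** Keep only the $T+1$ distinct nodes $\delta,\Lambda_0,\dots,\Lambda_J$. Their Lagrange coefficients are, respectively,
$$1+o(1),\qquad O(\delta),\qquad-\frac{\delta\,\ell_j}{n_j\theta_j}\,(1+o(1))\quad(1\le j\le J).$$
Substituting these and the variances into (1) gives
$$\liminf\mathcal E_T^{\rm fix}\ge K\Big(1+\frac1\tau\sum_j\frac{\ell_j^2}{\theta_j^2w_j}\Big)^{-1}\ge K\Big(1+\frac{1+\eta}{\tau\min_j\theta_j^2}\Big)^{-1}.$$
By Corollary 5, $\mathcal E_T^{\rm fix}$ bounds the error of every calibrated hybrid from below.

**Part 3, and part 2 for $s=0$.** Now the $u_i$ are independent standard normals. Apply (1) at the same nodes, with a $\chi^2_K$ weight at $\delta$ and $\chi^2_1$ weights elsewhere. The first Lagrange coefficient tends to one and the others tend to zero. Fatou's lemma gives $\liminf\mathcal E_T^{\rm CG}\ge K$. Also $\mathcal E_T^{\rm fix}\ge\mathcal E_T^{\rm CG}$.

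Choose $\eta$ small, then $K$ large, then $\delta$ small. The finitely many required bounds on $\mathcal E^{\rm CG}$ and $\mathcal E^{\rm fix}$ then hold strictly for $G$.

**Realisation by a kernel.** Take $0<\sigma^2<\min(\delta,\delta_1,\dots,\delta_J)$. For each block $B(n,\delta')$, place $n$ points at the vertices of a regular simplex whose side $\rho$ solves $(1-\sigma^2)\kappa(\rho)=1-\delta'$. Such a $\rho>0$ exists because $\kappa$ decreases continuously from $1$ to $0$. List the points one simplex at a time. As the simplices are moved apart, the Gramian tends to $G$.

It remains to check that the errors are continuous in the Gramian at $G$. Write $v=G^{-1/2}x$ with $x$ standard Gaussian. For each $s\le T$ and almost every $x$, the vector $u$ has nonzero components in at least $T$ distinct eigenspaces. So $Gu,\dots,G^Tu$ are linearly independent.

The least squares problems defining $\mathcal E^{\rm fix}$ and, for almost every $x$, the integrand of $\mathcal E^{\rm CG}$ therefore have nonsingular normal equations. Their minima are continuous at $G$. Since sweeps do not increase the energy norm, the integrand is at most $\|u\|_G^2\le\|x\|^2$, and dominated convergence applies. The strict inequalities thus persist once the simplices are far enough apart. ∎
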